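\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}
\sloppy

\title{Publishing Search Logs -- A Short Proof of the Privacy Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithm ZEALOUS publishes the frequent items of a search log by deleting small counts, adding Laplace noise, and deleting small noisy counts. G\"otz, Machanavajjhala, Wang, Xiao and Gehrke proved that it achieves $(\epsilon,\delta)$-probabilistic differential privacy. Their proof is a case analysis of how each item can fare at the two thresholds.

In this paper we prove their theorem, with the same constants, without the case analysis. We give every item deleted at the first threshold a fictitious noisy count that the second threshold is certain to remove. The vector of all noisy counts then has one explicit density, and both privacy inequalities follow from one triangle inequality. We also show that two conventions implicit in the original proof are necessary.
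\end{abstract}

\section{Introduction}

\emph{Where does a wise man hide a leaf? In the forest. But what does he do if there is no forest? \dots\ He grows a forest to hide it in.} --- G.~K.~Chesterton.

\vspace{2ex}

A query that many people have typed says little about any one of them, while a rare query can identify its author. It is therefore natural to publish only the frequent part of a search log. Algorithm ZEALOUS, due independently to Korolova et al.~\cite{KKMN} and G\"otz et al.~\cite{GMWXG}, does so with a threshold $\tau$ on the true counts and a threshold $\tau'$ on the noisy counts. The main theorem of G\"otz et al.~\cite[Theorem~3]{GMWXG} gives parameters for which ZEALOUS is probabilistically differentially private. This means that, outside one set of outputs of probability at most $\delta$, no change to any one user's history alters the likelihood of an output by more than a factor $e^\epsilon$.

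The difficulty lies in the first threshold. Without it, ZEALOUS would be a function of the Laplace mechanism, whose privacy is the triangle inequality~\cite{DMNS}. With it, two neighboring logs add noise to different sets of items. The analyses that we know respond by sorting the items according to the logs in which they survive, and treating each class separately.

In this paper we remove the first threshold instead. Deleting an item has the same effect as raising its count to $\tau$ and conditioning its noisy count to be at most $\tau'$. After this replacement both logs add noise to the same items, and the conditioning contributes only a normalizing constant to the Laplace density. A unit change in a count can move the center of the density or its normalizing constant, but not both. So the usual proof for the Laplace mechanism goes through with no loss.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:negative} rules out two broader readings of the theorem. Section~\ref{sec:privacy} contains the complete proof, which uses no outside result. We compare it with the original in Section~\ref{sec:comp} and discuss related work in Section~\ref{sec:related}.

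\section{Preliminaries}\label{sec:prelim}

\subsection{Search Logs}

A \emph{search log} $S$ assigns to each of $U$ users a \emph{history}, which contains \emph{items} such as keywords, queries or clicks. The domain of items may be infinite. Two logs are \emph{neighbors} if one arises from the other by replacing, adding or removing one user's history. A \emph{selection rule} maps a user and that user's history to a set of at most $m$ items of the history.

\subsection{The Privacy Guarantee}

\begin{definition}[\cite{MKAGV,GMWXG}]\label{def:pdp}
An algorithm $\cA$ is \emph{$(\epsilon,\delta)$-probabilistically differentially private} if every input $S$ has a set $\Omega_1$ of outputs such that $\Pr[\cA(S)\notin\Omega_1]\le\delta$ and
\begin{align*}
e^{-\epsilon}\Pr[\cA(S')\in\cO]&\le\Pr[\cA(S)\in\cO]\\
&\le e^{\epsilon}\Pr[\cA(S')\in\cO]
\end{align*}
for all neighbors $S'$ of $S$ and all events $\cO\subseteq\Omega_1$.
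\end{definition}

In~\cite{GMWXG} the inequalities are written for single outputs. Since noisy counts are continuous, they are inequalities between densities, and we have stated them in integrated form. Note that one set $\Omega_1$ has to serve all neighbors of $S$.

\subsection{The Algorithm}

\noindent\textbf{Algorithm ZEALOUS}~\cite{KKMN,GMWXG}\\
\textbf{Input:} A log $S$, a selection rule, a positive integer $\tau$, and positive numbers $m,\lambda,\tau'$.
\begin{enumerate}
\item Apply the selection rule to each user.
\item Let $c_k$ be the number of users for whom item $k$ was selected.
\item Discard the items with $c_k<\tau$.
\item Add independent $\Lap(\lambda)$ noise, which has density $e^{-|x|/\lambda}/(2\lambda)$, to each remaining count.
\item Discard the items whose noisy count is at most $\tau'$.
\item Output the surviving pairs (item, noisy count).
\end{enumerate}

We write $Z(S)$ for the output. The counts sum to at most $Um$. Passing to a neighbor changes at most $2m$ counts, each by one. The parameter conditions of G\"otz et al.\ are
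\begin{gather}
\lambda\ge 2m/\epsilon,\label{eq:lambda}\\
\tau'-\tau\ge-\lambda\ln\min\Bigl(2-2e^{-1/\lambda},\ \frac{2\delta\tau}{Um}\Bigr).\label{eq:tau}
\end{gather}

\section{Negative Results}\label{sec:negative}

We have made two conventions explicit: $\tau$ is an integer, and the selection rule is fixed. The statement in~\cite{GMWXG} speaks of positive numbers, and a footnote there permits random selection. The proof there uses both conventions, however. It takes the items at the first threshold to have count exactly $\tau$, and it treats the counts as a function of the log. Neither convention can be dropped.

\begin{proposition}\label{prop:frac}
If $\tau$ may be fractional, then \eqref{eq:lambda} and \eqref{eq:tau} do not imply $(\epsilon,\delta)$-probabilistic differential privacy.
\end{proposition}

\begin{proposition}\label{prop:random}
If Step~1 selects uniformly at random, and the probabilities in Definition~\ref{def:pdp} are averaged over this selection, then \eqref{eq:lambda} and \eqref{eq:tau} do not imply $(\epsilon,\delta)$-probabilistic differential privacy.
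\end{proposition}

The two counterexamples are in Appendix~\ref{app:negative}, and nothing below depends on them. A fractional $\tau$ acts in Step~3 exactly like $\lceil\tau\rceil$, so it is covered once we write $\lceil\tau\rceil$ in~\eqref{eq:tau}. Corollary~\ref{cor:random} states what holds for random selection.

\section{Achieving Privacy}\label{sec:privacy}

\subsection{The Main Theorem}

\begin{theorem}[G\"otz et al.~\cite{GMWXG}]\label{thm:main}
Under \eqref{eq:lambda} and \eqref{eq:tau}, ZEALOUS is $(\epsilon,\delta)$-probabilistically differentially private on logs $S$ with $U$ users.
\end{theorem}

\begin{proof}
Let $q=\Pr[\tau+\Lap(\lambda)\le\tau']$. The Laplace density is at most $e^{-x/\lambda}/(2\lambda)$, so $1-q\le\frac12e^{-(\tau'-\tau)/\lambda}$, and \eqref{eq:tau} gives
\begin{equation}\label{eq:q}
q\ge e^{-1/\lambda}\quad\text{and}\quad 1-q\le\frac{\delta\tau}{Um}.
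\end{equation}
Let $\Omega_1$ consist of the outputs that list only items with $c_k>\tau$. To leave $\Omega_1$, ZEALOUS must publish one of the at most $Um/\tau$ items of count exactly $\tau$. Each is published with probability $1-q$, so $\Pr[Z(S)\notin\Omega_1]\le\delta$.

Fix a neighbor $S'$, and let $D$ be the finite set of items selected in $S$ or in $S'$. Raise the small counts of $S$ to $\tau$: put
\[
a=(\max(c_k,\tau))_{k\in D},\quad n=|\{k\in D:c_k<\tau\}|.
\]
Let $Y$ be $a$ plus independent $\Lap(\lambda)$ noise, conditioned on the event that all $n$ raised items have noisy count at most $\tau'$. This event has probability $q^n$ and is independent of the other coordinates. Hence $Z(S)$ is distributed as $T(Y)$, where $T(y)=\{(k,y_k):y_k>\tau'\}$. If the outputs in $\cO$ list no raised item, then the conditioning event holds throughout $T^{-1}(\cO)\subseteq\mathbb{R}^D$, and so
\begin{equation}\label{eq:density}
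\Pr[Z(S)\in\cO]=\int_{T^{-1}(\cO)}\frac{e^{-\|y-a\|_1/\lambda}}{q^{n}\,(2\lambda)^{|D|}}\,dy .
\end{equation}

Define $c',a',n'$ from $S'$ in the same way, and let $\cO\subseteq\Omega_1$. Since $c_k>\tau$ implies $c'_k\ge\tau$, formula~\eqref{eq:density} applies to both logs. A unit change in a count affects $n$ only if it is between $\tau-1$ and $\tau$, and then it does not affect $a$. Thus
\begin{equation}\label{eq:sens}
\|a-a'\|_1+|n-n'|\le 2m .
\end{equation}
By the triangle inequality and $|\ln q|\le1/\lambda$, the logarithms of the two integrands differ in absolute value by at most
\[
\frac{\|a-a'\|_1}{\lambda}+\frac{|n-n'|}{\lambda}\le\frac{2m}{\lambda}\le\epsilon .
\]
Integrating gives both inequalities of Definition~\ref{def:pdp}.
\end{proof}

\subsection{Random Selection}

Selecting at random amounts to drawing a selection rule $R$ independently of the log. The guarantee then holds against an attacker who is told $R$.

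\begin{corollary}\label{cor:random}
Under \eqref{eq:lambda} and \eqref{eq:tau}, the pair $(R,Z(S))$ is $(\epsilon,\delta)$-probabilistically differentially private. The output $Z(S)$ alone is $(\epsilon,\delta)$-indistinguishable~\cite{DKMMN}: for all neighbors $S'$ and all events $\cO$,
\[
\Pr[Z(S)\in\cO]\le e^\epsilon\Pr[Z(S')\in\cO]+\delta .
\]
\end{corollary}

\begin{proof}
Call $(r,O)$ good if $O$ lies in the set $\Omega_1$ for the rule $r$. Averaging Theorem~\ref{thm:main} over $R$ proves the first claim. For the second, split the event $Z(S)\in\cO$ according to whether $(R,Z(S))$ is good.
\end{proof}

\section{Comparing the Two Proofs}\label{sec:comp}

The bound on the exceptional outputs is essentially that of G\"otz et al., and we claim no novelty for it. The simplification is in the likelihood ratio, which takes up most of their proof~\cite[Appendix~A.1]{GMWXG}.

They factor the ratio over the items and distinguish three positions of an item's counts relative to $\tau$. The first case splits according to whether the item is published, and calls for a ratio of densities and a ratio of distribution functions. The second splits according to the count in the neighboring log. This establishes one of the two inequalities, and the other is left to an analogous argument.

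Formula~\eqref{eq:density} replaces all of these cases. Whether an item is published affects only the domain of integration, which the two logs share, so no distribution functions are compared. Whether an item passes the first threshold affects only $a$ and $n$, which \eqref{eq:sens} controls together. The final estimate is symmetric in the two logs, so there is no second direction to check.

The formula also explains the term $2-2e^{-1/\lambda}$ in~\eqref{eq:tau}. It ensures that conditioning one more coordinate changes the density by no larger a factor than moving its center by one can.

\section{Related Work}\label{sec:related}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. Other analyses of thresholded histograms, beginning with Korolova et al.~\cite{KKMN}, prove guarantees that concern one pair of neighbors at a time. A particularly short one is due to Bun, Nissim and Stemmer~\cite[Proposition~2.20]{BNS}, who treat one item per user with three cases per item. They charge the boundary case to the additive $\delta$. This yields indistinguishability, which is weaker than Definition~\ref{def:pdp}~\cite[Section~5]{GMWXG}.

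Closest to our argument are the works of Karrer et al.~\cite{KKWZ} and Rogers~\cite{Rogers}. Karrer et al.\ analyze two thresholds with Gaussian noise. They split a user's items into those above, at and below $\tau$, and a power of the suppression probability, our $q$, enters their privacy loss. Rogers conditions on the outputs that two neighbors have in common and compares with a mechanism on their common items. For top-$k$ release he also gives the differing items common dummy labels and conditions on their not being published. Thus neither conditioning nor fictitious items are new in this area. What we have not seen before is raising the deleted counts to $\tau$ so as to obtain the exact formula~\eqref{eq:density} and the joint bound~\eqref{eq:sens}. Our last step is the proof of Dwork et al.~\cite{DMNS} for the Laplace mechanism.

One can also avoid the first threshold by truncating the noise of \emph{every} item, so that a count of zero never reaches $\tau'$~\cite{DVGM,HM}. That changes the algorithm, whereas we truncate only noise that is never published.

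Probabilistic differential privacy is not closed under post-processing~\cite{Meiser}. Proposition~\ref{prop:random} and Corollary~\ref{cor:random} give an instance, in which the post-processing forgets $R$. Our proof uses no such closure, because $\Omega_1$ is defined directly in terms of the published output.

\section{Conclusions}

ZEALOUS can be viewed as a conditioned Laplace mechanism followed by a single threshold, and in this form its privacy follows from a union bound and the triangle inequality. Little about the noise was used. Given \eqref{eq:lambda} and \eqref{eq:q}, the same proof applies to any positive density, or positive mass function on the integers, whose logarithm changes by at most $1/\lambda$ under a unit shift. We leave open how much \eqref{eq:lambda} and \eqref{eq:tau} must be strengthened for Definition~\ref{def:pdp} to hold after averaging over a random selection.

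\appendix
\section{The Counterexamples}\label{app:negative}

Both examples have $U=2$, $m=1$, $\lambda=1$, $\epsilon=2$ and $\delta=1/100$. Then \eqref{eq:lambda} holds, and for $\tau\in\{1,3/2\}$ condition~\eqref{eq:tau} holds with equality when $\tau'=\tau+\ln(100/\tau)$. We use this value of $\tau'$, which exceeds $2$.

\subsection{Proof of Proposition~\ref{prop:frac}}

Let $\tau=3/2$, and let both histories in $S$ consist of the same single item. This item is published with probability
\[
\tfrac12e^{-(\tau'-2)}=\tfrac34\sqrt e\,\delta>\delta .
\]
If one user switches to another item, the count drops to $1$ and the item is never published. So the outputs in $\Omega_1$ that list it must have probability zero under $S$, and $\Pr[Z(S)\notin\Omega_1]>\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:random}}

Let $\tau=1$. An item of count $1$ is published with probability $p=1/200$, and an item of count $2$ with probability $ep$. Let both histories in $S$ consist of the same $20$ items, and let each user select one of them uniformly and independently. Let $\cO_k$ be the set of outputs that list item $k$ and nothing else. Both users select $k$ with probability $1/400$, and exactly one does with probability $38/400$. Hence
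\[
\Pr[Z(S)\in\cO_k]=\frac{ep+38p(1-p)}{400}\in\Bigl(\frac p{10},\frac p9\Bigr).
\]
Let $S_k$ be the neighbor in which the first history consists of $k$ alone. Then
\[
\Pr[Z(S_k)\in\cO_k]\ge\tfrac{19}{20}\,p(1-p)>\tfrac{9}{10}\,p .
\]
Given $\cO_k$, the published count is $\tau'$ plus a standard exponential variable under either log, because all true counts are below $\tau'$. So on $\cO_k$ the law of $Z(S_k)$ is a constant multiple of the law of $Z(S)$, and the constant exceeds $8>e^\epsilon$. Definition~\ref{def:pdp} then forces $\Pr[Z(S)\in\cO_k\cap\Omega_1]=0$ for every $k$. The $20$ sets $\cO_k$ are disjoint, so $\Pr[Z(S)\notin\Omega_1]>20\cdot p/10=\delta$. \qed

\end{document}
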